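\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title{\LARGE A Short Proof of the Nilpotent-Ideal Theorem for\\ Koopman Bilinear Embeddings of Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Koopman bilinear embedding is an exact finite-dimensional bilinear model of a control-affine system. Katayama and Susuki proved that one exists if the Lie algebra of the system is finite-dimensional and has a nonzero nilpotent ideal containing a vector field $Z$ with a Koopman linear embedding of finite algebraic multiplicity. We give a short, self-contained proof of this theorem. Repeated bracketing with $Z$ annihilates the drift and control vector fields, so one classical commutator calculation shows that they preserve the root spaces of the Koopman generator of $Z$. This removes the second stage of the original two-stage argument. The proof needs only this annihilation property and the assumed linear embedding, and an example shows that these hypotheses are strictly weaker than the original ones.
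\end{abstract}

\begin{IEEEkeywords}
Koopman Operator, Control-Affine System, Bilinearization, Lie Algebra, Root Space
\end{IEEEkeywords}

\section{Introduction}

Koopman operator theory studies a nonlinear system through the linear evolution of functions of its state \cite{mauroy2020}. For a control-affine system
\begin{equation}
\label{eq:system}
\dot x=X_0(x)+\sum_{j=1}^m u_jX_j(x),\qquad x\in M,
\end{equation}
a natural goal is an embedding $z=\Psi(x)\in\mathbb C^N$ in which the dynamics are bilinear:
\begin{equation}
\label{eq:bilinear}
\dot z=A_0z+\sum_{j=1}^m u_jA_jz.
\end{equation}

Several conditions for the existence of such a model are known. Those in \cite{goswami2022,bruder2021,kuan2025} are expressed through invariant spaces of observables, while others use the Lie algebra generated by $X_0,\ldots,X_m$. Katayama, Mauroy, and Susuki \cite{kms2026} compare this algebra with that of the Jacobians at a common equilibrium, under stability and spectral assumptions on the drift. Belabbas \cite{belabbas2026} characterizes the polynomial systems that can be lifted by polynomial observables containing the state coordinates. Deka \cite{deka2026} gives bracket conditions for the linear model $\dot z=Az+Bu$.

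The work closest to ours is that of Katayama and Susuki \cite{ks2026}. They show that the generated Lie algebra must be finite-dimensional. Their main existence theorem \cite[Theorem~2]{ks2026} is a partial converse. It assumes in addition that a nonzero nilpotent ideal contains a vector field $Z$ having a Koopman linear embedding of finite algebraic multiplicity. Their proof first shows that a space of observables is invariant under the ideal. A second argument, based on characteristic polynomials, then extends the invariance to the whole algebra.

Our purpose is to show that the second argument can be dispensed with. We provide:
\begin{enumerate}
\item A short proof of their existence theorem at full strength (Theorem~\ref{thm:ideal}).
\item The same conclusion, by the same proof, for any vector field $Z$ that has a linear embedding of finite algebraic multiplicity and satisfies $\ad_Z^sX_j=0$ for some $s$ and all $j$ (Theorem~\ref{thm:general}).
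\item Two examples delimiting the hypotheses, one of which answers a question in \cite[Remark~4]{ks2026}.
\end{enumerate}
The space of observables that we use is the one chosen in \cite{ks2026}. The commutator calculation is classical in the theory of weight spaces: see \cite[Ch.~II, \S4]{jacobson1962} and \cite[Ch.~VII, \S1]{bourbaki2005}. It also underlies the first stage of the proof in \cite{ks2026}. Our observation is that it applies directly to $X_0,\ldots,X_m$. We carry it out in full and assume no result of \cite{ks2026}.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:main} states the theorems and compares the two proofs. Section~\ref{sec:example} contains the examples, and Section~\ref{sec:conclusion} a summary. The Appendix proves Theorems~\ref{thm:ideal} and~\ref{thm:general}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Manifolds and vector fields}

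Throughout, $M$ is a smooth manifold and $\mathfrak X(M)$ is the space of its smooth real vector fields, which need not be complete. Each $Y\in\mathfrak X(M)$ acts on observables $f\in C^\infty(M;\mathbb C)$ by $L_Yf(x):=df(x)Y(x)$. The Lie bracket is characterized by
\begin{equation}
\label{eq:bracket}
L_{[Z,Y]}=L_ZL_Y-L_YL_Z.
\end{equation}
An \emph{embedding} is a smooth map $M\to\mathbb C^N$ that has injective differential everywhere and is a homeomorphism onto its image.

\subsection{Koopman embeddings for autonomous systems}

For $Z\in\mathfrak X(M)$ and $\lambda\in\mathbb C$, the \emph{root space} of the Koopman generator $L_Z$ is
\[
\mathcal R_\lambda(L_Z):=\bigcup_{q\ge1}\operatorname{Ker}(L_Z-\lambda I)^q\subseteq C^\infty(M;\mathbb C).
\]
We write $\sigma(A)$ for the set of eigenvalues of a matrix $A$. The terminology below follows \cite{ks2026}.

\begin{definition}
A \emph{Koopman linear embedding} of $(M,Z)$ is a pair $(\Phi,A)$, where $\Phi:M\to\mathbb C^d$ is an embedding with linearly independent components, $A\in\mathbb C^{d\times d}$, and $L_Z\Phi=A\Phi$. It has \emph{finite algebraic multiplicity} if $\mathcal R_\lambda(L_Z)$ is finite-dimensional for each $\lambda\in\sigma(A)$.
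\end{definition}

\subsection{Lie algebras}

We write $\ad_ZY:=[Z,Y]$. A subspace $\mathfrak I$ of a real Lie algebra $\mathfrak g$ is an \emph{ideal} if $[\mathfrak I,\mathfrak g]\subseteq\mathfrak I$. The ideal is \emph{nilpotent} if, for some $r\ge1$,
\begin{equation}
\label{eq:nilpotent}
\ad_{Y_1}\cdots\ad_{Y_r}Y_{r+1}=0,\qquad \forall\, Y_1,\ldots,Y_{r+1}\in\mathfrak I.
\end{equation}

\section{Main results: Conditions for Koopman bilinear embeddings}
\label{sec:main}

\subsection{Problem statement}

Fix $X_0,\ldots,X_m\in\mathfrak X(M)$, and let $\mathfrak Y$ be the smallest real Lie subalgebra of $\mathfrak X(M)$ containing them.

\begin{definition}
A \emph{Koopman bilinear embedding} of \eqref{eq:system} consists of an embedding $\Psi:M\to\mathbb C^N$ with linearly independent components and matrices $A_j\in\mathbb C^{N\times N}$ such that
\begin{equation}
\label{eq:goal}
L_{X_j}\Psi=A_j\Psi,\qquad j=0,\ldots,m.
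\end{equation}
\end{definition}

By the chain rule, such a map sends solutions of \eqref{eq:system} to solutions of \eqref{eq:bilinear}. The matrices $A_j$ exist exactly when every $L_{X_j}$ preserves the span of the components of $\Psi$.

\subsection{A necessary condition}

For completeness, we recall the necessary condition of \cite{ks2026} with a condensed form of the argument given there. It is not used in the proofs of the sufficient conditions.

\begin{theorem}[{\cite[Theorem~1]{ks2026}}]
\label{thm:necessary}
If \eqref{eq:system} has a Koopman bilinear embedding, then $\dim\mathfrak Y<\infty$.
\end{theorem}
\begin{proof}
Let $\mathcal F$ be the complex span of the components of $\Psi$. By \eqref{eq:bracket}, the vector fields $Y$ with $L_Y\mathcal F\subseteq\mathcal F$ form a Lie algebra. It contains each $X_j$, hence $\mathfrak Y$. Thus $Y\mapsto L_Y\Psi=d\Psi\,Y$ is a real-linear map from $\mathfrak Y$ to the finite-dimensional space $\mathcal F^N$. It is injective because $d\Psi$ is injective everywhere.
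\end{proof}

\subsection{A sufficient condition via nilpotent ideals}

The theorem whose proof we simplify is the following.

\begin{theorem}[{\cite[Theorem~2]{ks2026}}]
\label{thm:ideal}
Suppose that
\begin{enumerate}
\item[\textup{(A)}] $\mathfrak Y$ is finite-dimensional and $\mathfrak I$ is a nonzero nilpotent ideal of $\mathfrak Y$;
\item[\textup{(B)}] for some $Z\in\mathfrak I$, the system $(M,Z)$ has a Koopman linear embedding of finite algebraic multiplicity.
\end{enumerate}
Then \eqref{eq:system} has a Koopman bilinear embedding.
\end{theorem}

The ideal is used only to verify Condition~(A$'$) below, so the same argument gives a more general statement.

\begin{theorem}
\label{thm:general}
Let $Z\in\mathfrak X(M)$, not necessarily in $\mathfrak Y$, and suppose that
\begin{enumerate}
\item[\textup{(A$'$)}] there is $s\ge1$ with $\ad_Z^sX_j=0$ for $j=0,\ldots,m$;
\item[\textup{(B$'$)}] $(M,Z)$ has a Koopman linear embedding $(\Phi,A)$ of finite algebraic multiplicity.
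\end{enumerate}
Then \eqref{eq:system} has a Koopman bilinear embedding whose components form a basis of
\begin{equation}
\label{eq:F}
\mathcal F:=\sum_{\lambda\in\sigma(A)}\mathcal R_\lambda(L_Z).
\end{equation}
\end{theorem}
\begin{proof}
Both theorems are proved in the Appendix.
\end{proof}

In Theorem~\ref{thm:general}, the finite-dimensionality of $\mathfrak Y$ is not assumed. It follows from the conclusion and Theorem~\ref{thm:necessary}.

\begin{remark}
The proof in \cite[Appendix~B]{ks2026} establishes the invariance of \eqref{eq:F} as follows. Here $\chi$ is the characteristic polynomial of $L_Z|_{\mathcal F}$.
\begin{enumerate}
\item[\textup{(i)}] A commutator expansion gives $L_Y\mathcal F\subseteq\mathcal F$ for $Y\in\mathfrak I$.
\item[\textup{(ii)}] A second expansion, together with \textup{(i)}, shows that $[\chi(L_Z),L_X]$ preserves $\mathcal F$ for $X\in\mathfrak Y$.
\item[\textup{(iii)}] The Cayley--Hamilton theorem and \textup{(ii)} give $\chi(L_Z)^2L_X\mathcal F=0$.
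\item[\textup{(iv)}] A primary decomposition in $C^\infty(M;\mathbb C)$ gives $\operatorname{Ker}\chi(L_Z)^2\subseteq\mathcal F$.
\end{enumerate}
The calculation in \textup{(i)} needs only that a power of $\ad_Z$ annihilate $Y$. Each $X_j$ has this property, since one bracket with $Z$ carries it into $\mathfrak I$. This observation replaces all of \textup{(ii)--(iv)}. The only spectral result we use is that a complex square matrix has a basis of generalized eigenvectors.
\end{remark}

\section{Examples and discussion}
\label{sec:example}

Both systems below have evident bilinear embeddings. They serve only to compare hypotheses. The first shows that (A$'$) and (B$'$) are strictly weaker than (A) and (B).

\begin{example}
On $M=\mathbb R^2$, take $X_0=y\,\partial_x$ and $X_1=x\,\partial_y$. Then $\mathfrak Y\cong\mathfrak{sl}_2(\mathbb R)$ is simple, so (A) fails.

The field $Z=x\,\partial_x+y\,\partial_y$ commutes with $X_0$ and $X_1$, which gives (A$'$). The use of a dilation symmetry to linearize a family of vector fields is familiar from normal form theory \cite{bambusi1998}. The map $\Phi=(x,y)^\top$ satisfies $L_Z\Phi=\Phi$, so (B$'$) follows once we show that every $f\in\mathcal R_1(L_Z)$ is linear.

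Let $(L_Z-I)^qf=0$. Evaluating at the origin, where $Z$ vanishes, gives $f(0)=0$. For $p\in\mathbb R^2$, the function $g(t):=e^{-t}f(e^tp)$ satisfies
\[
g^{(q)}(t)=e^{-t}\bigl((L_Z-I)^qf\bigr)(e^tp)=0,
\]
so it is a polynomial. It tends to $df(0)p$ as $t\to-\infty$ and is therefore constant. Hence $f(p)=g(0)=df(0)p$.
\end{example}

The second example concerns the conditions of \cite{deka2026}, as recalled in \cite[Remark~4]{ks2026}. They require the fields $\ad_{X_0}^kX_i$, with $k\ge0$ and $1\le i\le m$, to commute and to span every tangent space. That remark leaves open whether they imply (B). They do not.

\begin{example}
Consider $\dot x=-x+u$ on any open interval containing $0$, so that $X_0=-x\,\partial_x$ and $X_1=\partial_x$. Since $[X_0,X_1]=X_1$, the conditions just stated hold, and $\mathfrak Y=\operatorname{span}_{\mathbb R}\{X_0,X_1\}$.

Suppose that $Z=\alpha X_0+\beta X_1$ lies in a nilpotent ideal. By Step~1 of the Appendix, $\alpha^sX_1=\ad_Z^sX_1=0$ for some $s$, so $\alpha=0$. If $\beta\ne0$, each $\mathcal R_\lambda(L_Z)$ contains $x^ke^{\lambda x/\beta}$ for all $k\ge0$. If $\beta=0$, any linear embedding has $A=0$, and $\mathcal R_0(L_Z)=C^\infty(M;\mathbb C)$. Thus (B) fails for every nilpotent ideal.
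\end{example}

Since $\Psi=(1,x)^\top$ is a bilinear embedding of the last system, the hypotheses of Theorem~\ref{thm:ideal} are not necessary even when (A) holds.

\section{Conclusion}
\label{sec:conclusion}

The existence theorem of Katayama and Susuki follows from one commutator identity applied to the drift and control vector fields. Given a vector field $Z$ with a Koopman linear embedding of finite algebraic multiplicity, it suffices that a power of $\ad_Z$ annihilate these fields. Membership of $Z$ in a nilpotent ideal is one way to ensure this. We have not addressed how to find a suitable $Z$ for a given system.

\appendices
\section{Proof of Theorems~\ref{thm:ideal} and~\ref{thm:general}}

Step~1 reduces Theorem~\ref{thm:ideal} to Theorem~\ref{thm:general}, which Steps~2 and~3 prove.

\begin{proof}
\emph{Step 1: Reduction.}
Under (A) and (B), we have $[Z,X_j]\in\mathfrak I$ because $\mathfrak I$ is an ideal containing $Z$. Hence \eqref{eq:nilpotent} gives
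\[
\ad_Z^{r+1}X_j=\ad_Z^r[Z,X_j]=0.
\]
This is (A$'$), and (B$'$) is part of (B).

\smallskip
\emph{Step 2: Each $L_{X_j}$ preserves each $\mathcal R_\lambda(L_Z)$.}
Put $S:=L_Z-\lambda I$. By \eqref{eq:bracket},
\[
SL_Y=L_{\ad_ZY}+L_YS,\qquad \forall\, Y\in\mathfrak X(M).
\]
By induction on $k$, it follows that $S^kL_{X_j}$ is a sum of operators of the form
\[
L_{\ad_Z^aX_j}\,S^b,\qquad a,b\ge0,\quad a+b=k.
\]
Let $S^qf=0$ and take $k=s+q$. Every such operator has $a\ge s$ or $b\ge q$, so it annihilates $f$. Thus $S^{s+q}L_{X_j}f=0$, and $L_{X_j}f\in\mathcal R_\lambda(L_Z)$.

\smallskip
\emph{Step 3: The embedding.}
The space $\mathcal F$ in \eqref{eq:F} is finite-dimensional by (B$'$) and invariant under every $L_{X_j}$ by Step~2. It contains the components of $\Phi$: on their span, $L_Z$ has the matrix $A^\top$, so that span has a basis of generalized eigenvectors with eigenvalues in $\sigma(A)$.

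Extend the components of $\Phi$ to a basis $\psi_1,\ldots,\psi_N$ of $\mathcal F$, and put $\Psi:=(\psi_1,\ldots,\psi_N)^\top$. The invariance of $\mathcal F$ gives matrices $A_j$ satisfying \eqref{eq:goal}. Finally, $\Phi=P\Psi$ for a coordinate projection $P$. Since $\Phi$ is an embedding, $d\Psi$ is injective everywhere and $\Phi^{-1}\circ P$ is a continuous inverse of $\Psi$ on $\Psi(M)$. Hence $\Psi$ is an embedding.
\end{proof}

\begin{thebibliography}{11}

\bibitem{mauroy2020}
A.~Mauroy, I.~Mezi\'c, and Y.~Susuki, Eds., \emph{The Koopman Operator in Systems and Control}. Springer, 2020.

\bibitem{goswami2022}
D.~Goswami and D.~A. Paley, ``Bilinearization, reachability, and optimal control of control-affine nonlinear systems: A Koopman spectral approach,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~6, 2022.

\bibitem{bruder2021}
D.~Bruder, X.~Fu, and R.~Vasudevan, ``Advantages of bilinear Koopman realizations for the modeling and control of systems with unknown dynamics,'' \emph{IEEE Robot. Autom. Lett.}, vol.~6, no.~3, 2021.

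\bibitem{kuan2025}
Y.-H. Kuan and J.-S. Li, ``EBIF: Exact bilinearization iterative form for control-affine nonlinear systems,'' arXiv:2512.17036, 2025.

\bibitem{kms2026}
N.~Katayama, A.~Mauroy, and Y.~Susuki, ``Global linearization of parameterized nonlinear systems with stable equilibrium point using the Koopman operator,'' arXiv:2604.04711, 2026.

\bibitem{belabbas2026}
M.~A. Belabbas, ``Rigidity for Lie algebras of locally finite derivations,'' arXiv:2608.12567, 2026.

\bibitem{deka2026}
S.~A. Deka, ``Differential geometric conditions for Koopman linearizability of control-affine systems,'' arXiv:2606.13577, 2026.

\bibitem{ks2026}
N.~Katayama and Y.~Susuki, ``On Lie-algebraic conditions for finite-dimensional Koopman bilinear embeddings of control-affine systems,'' arXiv:2611.20438, 2026.

\bibitem{jacobson1962}
N.~Jacobson, \emph{Lie Algebras}. Interscience, 1962.

\bibitem{bourbaki2005}
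N.~Bourbaki, \emph{Lie Groups and Lie Algebras, Chapters 7--9}. Springer, 2005.

\bibitem{bambusi1998}
D.~Bambusi, G.~Cicogna, G.~Gaeta, and G.~Marmo, ``Normal forms, symmetry, and linearization of dynamical systems,'' \emph{J. Phys. A}, vol.~31, 1998; arXiv:1309.2405.

\end{thebibliography}

\end{document}
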